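# Trading Repetition for Memory in Learning Context Free Grammars from Structural Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Seginer's algorithm learns context free grammars from positive structural examples, using a finite context set. It discards examples and relies on the necessary ones being repeated. We determine how much memory is needed when they are guaranteed to appear in only $p$ rounds, in worst case order. The rules of the algorithm's grammars carry levels. Suppose that the levels are at most $d$ and have at most $k$ gaps between them, and let $\alpha$ be $k/p-1$ rounded up to the set $\{0,\frac12,\frac23,\frac34,\ldots\}\cup[1,\infty)$. For any fixed alphabet, context set, degree bound, $k$ and $p$, a learner which knows these and $d$ reaches the same language as Seginer's algorithm with $O(d^\alpha\log d)$ bits. Conversely, for every $k$ there are an alphabet and a context set for which every learner, even a randomized one, needs $\Omega(d^\alpha)$ bits. The lower bound holds for languages which the algorithm learns exactly and for samples which contain every sentence.

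## 1 Introduction

Seginer [11] gave an algorithm which learns context free grammars in the limit, in the sense of Gold [5], from unlabeled parse trees. It reads rules off the examples with the help of a finite context set and discards those which become redundant. Every rule has a level and applies only to trees of at least that depth. Rules of a high level are read off using rules of lower levels, so an example discarded early may be needed later. The convergence proof therefore assumes a *class fat* sample, in which each of finitely many classes of examples recurs infinitely often.

It is remarked in [11] that one example from each class would do if the learner remembered everything, and that repetition is assumed in order to save resources. This leaves open whether the exchange is forced on every learner and, if so, at what rate. We answer both questions.

Call a stretch of the sample which meets every class a *round*. The algorithm of [11] settles at least one level per round. We show that the cost of having only $p$ rounds is governed by the number $k$ of gaps between the levels and by a bound $d$ on the levels. For a fixed alphabet, context set, degree bound, $k$ and $p$, the worst case memory is at most $d^\alpha$, up to a factor $O(\log d)$. For a suitable alphabet and context set it is also at least of order $d^\alpha$. Here $\alpha$ is the least element of
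$$E=\{1-1/q : q=1,2,\ldots\}\cup[1,\infty)$$
which is at least $k/p-1$. For $k=7$ and $p=1,\ldots,7$, the exponents are $6,\frac52,\frac43,\frac34,\frac12,\frac12,0$. No exponent lies strictly between $0$ and $\frac12$. Thus $k$ rounds can be handled in logarithmic memory, while the loss of a single round can raise the memory to order $\sqrt d$.

It has long been known that infinite repetition can compensate for limited memory [10], and learners with limited memory have been much studied ([6],[7]). The closest quantitative result we know is that of Flammarion et al. [4]. They show that identifying the languages of automata with a bounded number of states takes exponential memory on arbitrary texts, and polynomial memory if every string recurs infinitely often. These are the cases of one round and of infinitely many, for a different class. Chen, Papadimitriou and Peng [3] bound the memory of continual learners with several passes, in a statistical model. Neither work determines the exchange rate for the classes of [11].

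Our tools come from the study of data streams. Using one pass to narrow the interval searched in the next goes back to Munro and Paterson [9]. The lower bound is a reduction from tree pointer jumping, whose complexity was established by Chakrabarti, Cormode and McGregor [1] using round elimination [8]. The new ingredients are the learner, the embedding of pointer jumping in learnable languages, and a way of packing pointers into levels which meets the learner's bound at every exponent.

After fixing the problem (section 2), we present the learner (section 3). We then construct the hard languages (section 4) and prove the lower bound (section 5). There we also show that, when $p$ divides $k$, the bound survives even if every round contains all the sentences up to any prescribed depth.

## 2 The Learning Problem

We first recall the definitions of [11]. A *tree* is a terminal from $\Sigma$ or a tuple $\langle T_1,\ldots,T_l\rangle$ of trees, with $1\le l$. Terminals have depth $0$, and a tuple is one deeper than its deepest child. A *context* $c$ is a tree in which one leaf is replaced by $*$, and $c(T)$ is the result of putting $T$ in that place. A context free *language* is the set of unlabeled parse trees of a context free grammar, and its elements are *sentences*. By a *setting* we mean a finite alphabet $\Sigma$, a finite context set $\mathcal C$ containing $*$, and a bound $r$ on the degree of nodes in the target languages.

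A *rule* of *level* $n$ has the form $(y|x_1,\ldots,x_l)_n$, where $y\subseteq\mathcal C$ and each $x_i$ is a terminal or a subset of $\mathcal C$. Subsets are ordered by inclusion, and a terminal is comparable only with itself. For a rule set $\mathcal R$, put $\mathrm{ctx}^{\mathcal R}(\sigma)=\sigma$ on terminals. For $T=\langle T_1,\ldots,T_l\rangle$, let $\mathrm{ctx}^{\mathcal R}(T)$ be the union of the sets $y$ over all rules $(y|x_1,\ldots,x_l)_n\in\mathcal R$ with $n\le\mathrm{depth}(T)$ and $x_i\le\mathrm{ctx}^{\mathcal R}(T_i)$ for all $i$. The rule set *generates* those non-terminal trees $T$ for which $*\in\mathrm{ctx}^{\mathcal R}(T)$. Rules of equal degree are ordered by
$$(y|x_1,\ldots,x_l)_n\le(y'|x'_1,\ldots,x'_l)_{n'}\iff y\supseteq y',\ n\le n'\text{ and }x_i\le x_i'\text{ for all }i.$$

Given a language $L$, every subtree $T=\langle T_1,\ldots,T_l\rangle$ of a sentence has the rule
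$$(\{c\in\mathcal C: c(T)\in L\}\,|\,\mathrm{ctx}^L(T_1),\ldots,\mathrm{ctx}^L(T_l))_{\mathrm{depth}(T)}.$$
Here $\mathrm{ctx}^L$ is the function computed from all these rules, which is well defined by recursion on depth. The minimal ones form the rule set $\mathcal R^L$. It computes the same function and generates a language $L^{\mathcal C}\supseteq L$. For $R=(y|x_1,\ldots,x_l)_n\in\mathcal R^L$ and $c\in y$, the *class* $CL(R,c)$ consists of the sentences $c(\langle T_1,\ldots,T_l\rangle)\in L$ in which the tuple has depth $n$ and $\mathrm{ctx}^L(T_i)=x_i$ for all $i$.

By Theorem 1 of [11], the algorithm converges to a grammar for $L^{\mathcal C}$ on every sample which meets each class infinitely often. We call $L$ *learnable* if $L^{\mathcal C}=L$. By Theorem 2 of [11], every context free language is learnable for some $\mathcal C$.

We now introduce our parameters. A *round* for $L$ is a finite sequence of sentences of $L$ which meets every class. A *sample with $p$ rounds* is an infinite sequence of sentences of $L$ which begins with $p$ consecutive rounds. The rounds need not be equal. A sample is class fat exactly when it can be cut into infinitely many rounds.

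A *gap* of $L$ is a level $n>1$ of $\mathcal R^L$ such that $n-1$ is not a level of $\mathcal R^L$. We write $\mathcal L(k,d)$ for the context free languages of the setting which have at most $k$ gaps and no level above $d$. Let $K$ be the number of expressions $(y|x_1,\ldots,x_l)$ with $l\le r$. Each occurs in $\mathcal R^L$ with at most one level, so $\mathcal R^L$ has at most $K$ levels. Every context free language of the setting therefore lies in $\mathcal L(K,d)$ for some $d$.

A *learner with $s$ bits* has at most $2^s$ states. It updates its state on each sentence, and its hypothesis is a rule set determined by the state. Only the memory kept between sentences is counted. The learner may depend on the setting and on $k,p,d$. A randomized learner may use fresh random bits in every update. Throughout, $1\le k,p$ and $\alpha=\min\{\gamma\in E: k/p-1\le\gamma\}$.

## 3 Learning from Few Rounds

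In this section the setting, $k$ and $p$ are fixed, and all constants may depend on them. Let $L\in\mathcal L(k,d)$ be the target. We first cut its grammar into $k+1$ layers, each of which can be found in one round once the earlier ones are known.

An *atom* is a rule of degree at most $r$ whose set $y$ is a singleton. A rule set *covers* an atom if it contains a rule less than or equal to that atom. The atoms covered by $\mathcal R^L$ are *valid*.

An *observation* in a set $D$ of sentences is a pair $o=(c,S)$ with $c\in\mathcal C$, $S=\langle S_1,\ldots,S_l\rangle$, $\mathrm{depth}(S)\le d$ and $c(S)\in D$. Its depth is that of $S$. For a set $\mathcal A$ of atoms, let
$$\pi^{\mathcal A}(o)=(\{c\}|\mathrm{ctx}^{\mathcal A}(S_1),\ldots,\mathrm{ctx}^{\mathcal A}(S_l))_{\mathrm{depth}(S)},$$
and define $\pi^L(o)$ in the same way from $\mathrm{ctx}^L$. We say that $\mathcal A$ *explains* $o$ if $c\in\mathrm{ctx}^{\mathcal A}(S)$, that is, if it covers $\pi^{\mathcal A}(o)$. Let $\tau(\mathcal A,D)$ be the least depth of an observation in $D$ not explained by $\mathcal A$, or $d+1$ if there is none. If $D\subseteq L$ contains a round, then the definitions of $\mathcal R^L$ and of the classes give:

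(1) An atom is valid iff it is greater than or equal to $\pi^L(o)$ for some observation $o$ in $D$.

Call $\mathcal A$ *correct below* $z$ if its atoms are valid and it covers all valid atoms of level less than $z$. By induction on depth, we then have $\mathrm{ctx}^{\mathcal A}(T)\le\mathrm{ctx}^L(T)$ for all $T$, with equality when $\mathrm{depth}(T)<z$. It follows that:

(2) If $\mathcal A$ is correct below $z$, then $\pi^{\mathcal A}(o)\le\pi^L(o)$, with equality when $o$ has depth at most $z$.

A *layer* consists of a *position* $t\in\{1,\ldots,d+1\}$ and a set of atoms with levels in $[t,t+K)$. Subtracting $t$ from the levels gives its *pattern*. There are $O(1)$ patterns. The *true layer* at $t$ contains all the valid atoms with levels in $[t,t+K)$.

Let $t_0=1$. Given $t_0,\ldots,t_i$, let $\lambda_i$ be the true layer at $t_i$ and let $\mathcal A_i=\lambda_0\cup\cdots\cup\lambda_i$. Let $t_{i+1}$ be the least level of a valid atom not covered by $\mathcal A_i$, or $d+1$ if there is none. If such an atom exists, then $t_{i+1}$ is a level of $\mathcal R^L$ and so is at most $d$. By construction, $\mathcal A_i$ is correct both below $t_i+K$ and below $t_{i+1}$.

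**Lemma 1.** *The set $\mathcal A_k$ generates $L^{\mathcal C}$. If $D\subseteq L$ contains a round, then $\tau(\mathcal A_i,D)=t_{i+1}$ for every $i$.*

*Proof.* If $t_{i+1}\le d$, then $t_i+K\le t_{i+1}$. The $K+1$ integers in $[t_{i+1}-K,t_{i+1}]$ cannot all be levels of $\mathcal R^L$, but the last one is. Hence there is a gap in $(t_i,t_{i+1}]$. There are at most $k$ gaps, so $t_{k+1}=d+1$ and $\mathcal A_k$ covers all valid atoms. This proves the first claim.

By (2), an observation $o$ of depth at most $t_{i+1}$ is explained by $\mathcal A_i$ iff $\mathcal A_i$ covers the valid atom $\pi^L(o)$. All observations of depth less than $t_{i+1}$ are therefore explained. If $t_{i+1}\le d$, take a valid atom of level $t_{i+1}$ which is not covered. By (1), it lies above some $\pi^L(o)$. Then $\pi^L(o)$ is not covered either, so $o$ is not explained. $\square$

The same facts show that the algorithm of [11] needs at most one round for each level of $\mathcal R^L$. Suppose that its rules of level less than $n$ have become permanently correct below $n$. By (2), its rules of level $n$ are then valid. A covered atom of that level stays covered, since a rule is discarded only in favor of a smaller one. If $n$ is not a level of $\mathcal R^L$, nothing is missing at level $n$. Otherwise, by (1), one round supplies what is missing.

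Our next step is to find a whole layer in one round.

**Lemma 2.** *There is a function $\mathrm{next}(\mathcal A,D)$, whose values are layers, such that $\mathrm{next}(\mathcal A_i,D)=\lambda_{i+1}$ whenever $D\subseteq L$ contains a round. For any given $\mathcal A$, it can be maintained with $O(\log d)$ bits as sentences are added to $D$. The layer $\lambda_0$ can be found in the same way with $O(1)$ bits.*

*Proof.* For a layer $\lambda$ at position $t$, define another layer $V(\lambda)$ at $t$. It contains those atoms with levels in $[t,t+K)$ which are covered by $\mathcal A$, or which are greater than or equal to $\pi^{\mathcal A\cup\lambda}(o)$ for an observation $o$ in $D$ not explained by $\mathcal A$. The atoms of level $n$ in $V(\lambda)$ depend only on the atoms of $\lambda$ of level less than $n$. Therefore $V$ has exactly one fixed point at each position. Let $\mathrm{next}(\mathcal A,D)$ be the fixed point at $\tau=\tau(\mathcal A,D)$.

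We store $\tau$, together with $V(\lambda)$ for the $O(1)$ layers with positions in $(\tau-K,\tau]$. A new sentence can only decrease $\tau$, and it adds its own contribution to each $V(\lambda)$. No earlier observation contributes to a layer at a position $t\le\tau-K$. For such a layer the old value of $V(\lambda)$ is thus determined by $\mathcal A$ alone. The stored information can therefore be updated.

Now let $\mathcal A=\mathcal A_i$ and let $D$ contain a round. By Lemma 1, $\tau=t_{i+1}$. By (2), $\pi^{\mathcal A_{i+1}}(o)=\pi^L(o)$ for all observations of depth less than $t_{i+1}+K$. Hence $V(\lambda_{i+1})$ contains only valid atoms. Conversely, by (1), any atom of $\lambda_{i+1}$ lies above some $\pi^L(o)$. If $\mathcal A_i$ does not explain $o$, then the atom is in $V(\lambda_{i+1})$. If it does, then it covers $\pi^{\mathcal A_i}(o)\le\pi^L(o)$, and again the atom is in $V(\lambda_{i+1})$. So $\lambda_{i+1}$ is the fixed point.

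The same argument, with $\mathcal A=\emptyset$, shows that $\lambda_0$ is the fixed point at position $1$. To find it, we need only store $V$ at that position. $\square$

With more memory, a learner can maintain $\mathrm{next}$ for many guesses at once and so pass several layers in one round. It can also locate one further layer approximately. Combining the two gives the upper bound.

**Theorem 1.** *Fix a setting and $k,p$. For every $d\ge2$ there is a deterministic learner with $O(d^\alpha\log d)$ bits which, for every $L\in\mathcal L(k,d)$ and every sample of $L$ with $p$ rounds, has converged to a grammar for $L^{\mathcal C}$ by the end of round $p$. It need not be told where the rounds end.*

*Proof.* We run one copy of the procedure below for each of the $O(1)$ possible values of $\lambda_0$. We also compute $\lambda_0$ by Lemma 2, and output the hypothesis of the copy it selects. So we may assume that $\lambda_0$ is known.

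For a real $P\ge0$, divide $\{1,\ldots,d+1\}$ into $\lceil d^{P-\lfloor P\rfloor}\rceil$ intervals of nearly equal length. The *report at* $P$ consists of $\lambda_0,\ldots,\lambda_{\lfloor P\rfloor}$ and the interval containing $t_{\lfloor P\rfloor+1}$. The report at $0$ is known. The procedure has $p$ stages, which all read the sample. Stage $j$ receives a proposed report at $P=(j-1)(1+\alpha)$ and produces one at $P'=j(1+\alpha)$. Whenever its input changes, it erases its tables. Let $D$ be the set of sentences it has read since the last erasure.

Write $i=\lfloor P'\rfloor$. We claim that $P\le i-1$. This is clear if $1\le\alpha$. If $\alpha=1-1/q$, then $P$ is a multiple of $1/q$, so $\lceil P\rceil+1\le P+2-1/q=P'$. This is the only place where we use $\alpha\in E$.

It follows that there are $O(d^{i-1-P})$ sequences of layers $\mu_0,\ldots,\mu_{i-1}$ which agree with the input report. Indeed, if $i-1=\lfloor P\rfloor$, then $P$ is an integer and there is just one. Otherwise, the first unknown layer has $O(d^{\lfloor P\rfloor+1-P})$ possible values and each later one has $O(d)$. For every such sequence, and for every prefix of it, the stage maintains $\mathrm{next}(\mathcal A,D)$, where $\mathcal A$ is the union of the layers.

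The stage also keeps a second table. Let $\mathcal A$ be the union of one of the full sequences. Let $G$ be a pattern, and write $G^t$ for the layer with this pattern at position $t$. Let $z\le d$ be a right endpoint of one of the intervals for $P'$. Raising the levels of rules can only decrease the function $\mathrm{ctx}$. Hence
$$\{t:\tau(\mathcal A\cup G^t,D)\le z\}$$
is a final segment of the positions. It is the union of the segments given by the individual sentences of $D$, so it can be maintained by storing its least element. The stage does this for all $\mathcal A,G,z$. The two tables together have
$$O(d^{i-1-P}\cdot d^{P'-i})=O(d^\alpha)$$
entries, each of $O(\log d)$ bits.

Suppose that the input is the true report and that $D$ contains a round. By Lemma 2, following $\mathrm{next}$ through the first table yields $\lambda_{\lfloor P\rfloor+1},\ldots,\lambda_i$. Now consult the second table at $\mathcal A_{i-1}$ and the pattern and position of $\lambda_i$. By Lemma 1, it tells us for each $z$ whether $t_{i+1}\le z$. This gives the true report at $P'$. If a lookup ever leads outside the tables, the stage outputs an arbitrary report.

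By induction on $j$, the output of stage $j$ is the true report from the end of round $j$ onward. Since $k\le p(1+\alpha)$, the last report contains $\mathcal A_k$, which is the learner's hypothesis. $\square$

## 4 A Family of Learnable Languages

We now construct languages in which an example may either fix a level or be redundant, depending on the lower levels.

Let $\Delta=\{a,b_1,\ldots,b_k\}$ and let $Z=\{g_0,\ldots,g_k,h_0,\ldots,h_{k-1}\}$. The elements of $Z$ are called *probes*. The setting $\mathcal S_k$ has alphabet $\Delta\cup Z$, degree bound $2$ and the $2k+2$ contexts $*$ and $\langle *,\zeta\rangle$ for $\zeta\in Z$. We identify $\zeta$ with $\langle *,\zeta\rangle$. We also identify a word $\sigma_1\cdots\sigma_n$ with the left branching tree $\langle\cdots\langle\langle\sigma_1\rangle,\sigma_2\rangle,\ldots,\sigma_n\rangle$, which has depth $n$. A nonempty word over $\Delta$ is a *stem*.

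A language in our family is determined by three parameters:

- a vector $t=(t_1,\ldots,t_k)$ of *thresholds*, with $t_{i-1}+3\le t_i$, where from now on $t_0=0$;
- a bit $\epsilon$;
- a set $J\subseteq\{0,\ldots,k-1\}$ containing $0$.

For $1\le i\le k$, write $i^-$ for the largest element of $J$ less than $i$. The main theorem uses only $J=\{0\}$, for which $i^-=0$.

Let $W_i$ be the word of length $t_i$ which has $b_j$ in position $t_j$ for $1\le j\le i$ and $a$ elsewhere. In particular, $W_0$ is empty. A stem is *late* if, for some $i$, it begins with $W_{i^-}$ and has $b_i$ in a position greater than $t_i$. Extensions of late stems are late. For a late stem $w$, put $X(w)=Z$. For any other stem, $X(w)$ consists of the following probes:

- $h_j$, for every $j\in J$ such that $w$ begins with $W_j$;
- $g_i$, if $i<k$ and $w\in W_ia^*$;
- $g_k$, if $\epsilon=1$ and $w=W_k$.

Every $X(w)$ contains $h_0$. A stem which is not late has at most one of the probes $g_i$, so $X(w)=Z$ only for late stems. We define
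$$L(t,\epsilon)=\{w\zeta : w\text{ is a stem and }\zeta\in X(w)\},$$
leaving $J$ implicit. This is a regular set of words, so as a tree language it is generated by a left linear grammar. The languages $L(t,0)$ and $L(t,1)$ differ only in the sentence $W_kg_k$.

Let $u$ be a stem and $\sigma\in\Delta$. Call $u\sigma$ *critical* if it is one of $W_1,\ldots,W_k$, or if it is late while $u$ is not. In the second case, $\sigma=b_i$ for some $i$ with $t_i<|u\sigma|$ and $h_{i^-}\in X(u)$.

**Lemma 3.** *Let $u,w$ be stems with $X(u)\subseteq X(w)$ and let $\sigma\in\Delta$. If $u\sigma$ is not critical, or if $|u|\le|w|$, then $X(u\sigma)\subseteq X(w\sigma)$.*

*Proof.* We may assume that $w\sigma$ is not late. Then neither $w$ nor $u$ is late.

Suppose that $u\sigma$ is not critical, and hence not late. Every $h_j\in X(u\sigma)$ is already in $X(u)$. If $g_i\in X(u\sigma)$, then $i<k$, $\sigma=a$ and $g_i\in X(u)$. In both cases the probe is in $X(w)$ and therefore in $X(w\sigma)$.

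Now suppose that $u\sigma$ is critical and $|u|\le|w|$. If $u\sigma$ were late, we would have $\sigma=b_i$, $t_i<|w\sigma|$ and $h_{i^-}\in X(w)$, which would make $w\sigma$ late. So $u\sigma=W_i$ for some $i$. Then $g_{i-1}\in X(u)$, and so $w\in W_{i-1}a^*$. Since $wb_i$ is not late, $w=u$. $\square$

Next we describe a round. For $1\le i\le k$, obtain $U_i$ from $W_i$ by inserting an $a$ before the last letter and changing the letter in position $t_{i^-}+1$ to $b_k$. For $j\in J$, write $H_j=\{h_{j'}:j'\in J,\ j'\le j\}$. The stem $U_i$ is late, while its prefix of length $t_i$ has $X$-value $H_{i^-}$.

The *basic stems* of group $0$ are the single letters. Those of group $i\ge1$ are $W_i$, $W_ib_k$ and $U_i$. Let $D_i$ consist of the sentences $w\zeta\in L(t,\epsilon)$ in which $w$ is a basic stem of group $i$, possibly extended by one letter. These stems have length at most $t_i+2$. For $i<k$ this is less than $t_{i+1}$, so $D_i$ depends only on $t_1,\ldots,t_i$ and $J$. We will also use the following property:

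(3) For every $1\le j\le i$, each stem used in $D_i$ has $b_j$ in some position greater than or equal to $t_j$.

**Lemma 4.** *The language $L=L(t,\epsilon)$ is learnable and belongs to $\mathcal L(k,t_k+2)$. Any listing of $D_0\cup\cdots\cup D_k$ is a round for it.*

*Proof.* We show by induction on depth that $\mathrm{ctx}^L$ equals $X(w)$ on a stem $w$, equals $\{*\}$ on a sentence, and is empty on all other non-terminal trees. The non-terminal subtrees of sentences are the stems and the sentences themselves. By the induction hypothesis, their rules up to the level in question are
$$(X(\sigma)|\sigma)_1,\qquad (X(u\sigma)|X(u),\sigma)_{|u|+1},\qquad(\{*\}|X(u),\zeta)_{|u|+1}\quad(\zeta\in X(u)).$$
Since $h_0\in X(u)$, a binary rule applies only to a tree whose left child is a stem $w$. By Lemma 3, the rules of the second kind assign exactly $X(w\sigma)$ to $w\sigma$. Those of the third kind assign $*$ to $w\zeta$ exactly when $\zeta\in X(w)$. This completes the induction and shows that $L^{\mathcal C}=L$.

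For every stem $u$ there is a basic stem $u'$ with $X(u')=X(u)$ and $|u'|\le|u|$. If $u$ is late, take $U_1$. If $u$ is not late and has the probe $g_i$, take $W_i$, or the letter $a$ when $i=0$. Otherwise $X(u)=H_j$ for some $j\in J$, and we take $W_jb_k$.

The rule of a sentence $u\zeta$ lies above that of $u'\zeta$. If $u\sigma$ is not critical, then by Lemma 3 its rule lies above that of $u'\sigma$. A critical stem is either some $W_i$, which is basic, or is late and has a rule lying above $(Z|H_{i^-},b_i)_{t_i+1}$, the rule of $U_i$. Every minimal rule is therefore the rule of a basic stem or of a basic stem extended by one terminal. It follows that the sets $D_i$ meet every class. It also follows that every level is $1$, $2$ or an element of some $\{t_i,t_i+1,t_i+2\}$.

The number $1$ is a level, so $2$ is not a gap. Any rule below that of $U_i$ comes from a late critical stem ending in $b_i$, and so has level at least $t_i+1$. Thus $t_i+1$ is a level of $\mathcal R^L$, and each set $\{t_i,t_i+1,t_i+2\}$ contains at most one gap. $\square$

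## 5 Hiding the Grammar in the Sample

We use the following game. In the complete $n$-ary tree of depth $p$, every inner node holds a pointer to one of its children and every leaf holds a bit. All of these are independent and uniform. Player $j$ knows what is held at depth $j$. In each of $p$ rounds, the players $p,p-1,\ldots,0$, in this order, each write $s$ bits on a common board. A referee sees the board and is told which leaf the pointers lead to. He has to guess the bit at that leaf.

The next lemma is the bound of [1], except that our referee is told the leaf. We include the standard round elimination proof to show that this makes no difference.

**Lemma 5.** *If the referee errs with probability at most $1/3$, then $s\ge n/(36p^3)$.*

*Proof.* Consider a protocol with error $\delta$ for the game with depth $q$ and $q$ rounds, where $1\le q\le p$. By averaging, we may take it to be deterministic. Let $Y_1,\ldots,Y_n$ be the contents of the subtrees below the root, and let $M$ consist of the first messages of players $q,\ldots,1$. The root pointer $x$ is independent of these. Since the $Y_i$ are independent, $\sum_iI(Y_i;M)\le qs$.

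By Pinsker's inequality and concavity, the total variation distance between the uniform distribution and the conditional distribution of $Y_x$, given $x$ and $M$, is at most $\sqrt{ps/n}$ on average. Fix values of $x$ and $M$ for which this distance and the conditional error add up to at most $\delta+\sqrt{ps/n}$.

Given $M$, the inputs of the players are still independent of one another. The players of the game of depth $q-1$ can therefore treat their inputs as their parts of $Y_x$, and privately sample the rest from the conditional distributions. They then run the remaining $q-1$ rounds. Everyone can compute the messages of the former player $0$, because $x$ is fixed. The resulting protocol has error at most $\delta+\sqrt{ps/n}$.

After $p$ such steps there is no communication and the error is $1/2$. Hence $1/6\le p\sqrt{ps/n}$. $\square$

We will encode each leaf $x\in[n]^p$ as a threshold vector. Every wrong path must overshoot some true threshold, since this makes its examples late and therefore harmless. The difficulty is to achieve this without wasting thresholds.

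Let $2\le k,N$. It is convenient to specify values $0\le v_i\le M_i$, where the bounds $M_i$ do not depend on $x$ and sum to at most $4kN$, and then to put
$$t_i=3i+M_1+\cdots+M_{i-1}+v_i.\tag{4}$$
This is a threshold vector with $t_k+2\le6kN$.

**Lemma 6.** *Let $p<k$, $2\le N$ and $n=\lceil N^\alpha\rceil$. There are indices $0=e_0<e_1<\cdots<e_p<k$ and threshold vectors $t(x)$ for $x\in[n]^p$, with $t_k(x)+2\le6kN$, such that for $1\le j\le p$:*

1. *The thresholds $t_i(x)$ with $i\le e_j$ depend only on $x_1,\ldots,x_j$.*
2. *If $x$ and $x'$ differ in their first $j$ entries, then $t_i(x')>t_i(x)$ for some $i\le e_j+1$.*

*Proof.* We first choose the block lengths $m_j=e_j-e_{j-1}$, together with numbers $\beta_0=0$ and $\beta_1,\ldots,\beta_p\in(0,1]$. For every $j$ we require that
$$\text{either}\quad m_j\ge2\ \text{ and }\ m_j-1+\beta_j-\beta_{j-1}=\alpha,\qquad\text{or}\quad m_j=1\ \text{ and }\ \beta_j=\alpha\le1-\beta_{j-1}.$$

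If $2p\le k$, then $\alpha=k/p-1$. For $1\le j$, take $e_j=\lceil jk/p\rceil-1$ and $\beta_j=jk/p-e_j$. The first alternative holds except when $j=1$ and $k=2p$, and in that case the second holds. Also $e_p=k-1$.

If $k<2p$, then $\alpha=1-1/q$ with $2\le q$. Let $\beta_1,\beta_2,\ldots$ run periodically through $(q-1)/q,\ldots,1/q$. Take $m_j=1$ at the start of each period and $m_j=2$ elsewhere. The requirement is again met, and $e_p=2p-\lceil p/(q-1)\rceil$. The minimality of $\alpha$ gives $1-1/(q-1)<k/p-1$, and therefore $e_p<k$.

Now fix $j$ and write $m=m_j$ and $B_j=\lceil N^{1-\beta_{j-1}}\rceil$. We represent $x_j$ by nonnegative integer digits $y_1,\ldots,y_m$. The last digit satisfies $y_m<\lceil N^{\beta_j}\rceil$. If $2\le m$, we also require $y_1<B_j$, and $y_l<N$ for $1<l<m$. By the requirement above, there are at least $N^\alpha$ digit sequences, and $y_1<B_j$ holds in both alternatives. Write $z_j$ for the last digit, and put $\bar z_j=\lceil N^{\beta_j}\rceil-1-z_j$ and $\bar z_0=0$.

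The values $v_{e_{j-1}+1},\ldots,v_{e_j}$ of block $j$ are obtained from $y_1,\ldots,y_m$ by adding $B_j\bar z_{j-1}$ to the first and $\sum_{l<m}(N-y_l)$ to the last. Given $\bar z_{j-1}$, the digits can be recovered from these values. The values sum to
$$B_j\bar z_{j-1}+(m-1)N+z_j.\tag{5}$$
Finally, put $v_{e_p+1}=\bar z_p$ and set any remaining values to $0$.

The first value of a block is at most $B_j\lceil N^{\beta_{j-1}}\rceil\le4N$. When $2\le m$, the last is at most $mN$ and the others are at most $N$. The bounds in a block thus sum to at most $4mN$, and $v_{e_p+1}\le N$. So (4) applies, and the first claim is clear.

For the second claim, suppose that $t_i(x')\le t_i(x)$ for all $i\le e_j+1$. We show that $x$ and $x'$ agree in their first $j$ entries. By induction on $j$, they agree in the first $j-1$. Comparing the sums (5) gives $z'_j\le z_j$. Comparing the values at index $e_j+1$, where $\bar z_j$ is the leading digit, gives $\bar z'_j\le\bar z_j$. Hence $z'_j=z_j$ and the two sums are equal. The values in block $j$ are then equal one by one, and so $x'_j=x_j$. $\square$

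We can now prove that the exponent in Theorem 1 cannot be improved.

**Theorem 2.** *Let $p<k$ and $12k\le d$. In the setting $\mathcal S_k$, suppose that for every learnable $L\in\mathcal L(k,d)$ and every sample of $L$ with $p$ rounds, a learner converges to a grammar for $L$ with probability at least $2/3$. Then the number of its bits is at least*
$$\frac{\lfloor d/(6k)\rfloor^{\alpha}}{36p^3}.$$
*This holds even if the $p$ rounds are identical, the learner is told where they end, and the sample contains every sentence of $L$, all but at most one of them infinitely often.*

*Proof.* Let $J=\{0\}$ and $N=\lfloor d/(6k)\rfloor$, and apply Lemma 6. Given an instance of the game, let $x$ be the leaf reached and let $\epsilon$ be its bit. The target is $L=L(t(x),\epsilon)$. By Lemma 4, it is learnable and lies in $\mathcal L(k,d)$.

Each player prepares a list of sentences. For every node $\nu$ of depth $j<p$, player $j$ follows its pointer to a child. This child determines thresholds up to index $e_{j+1}$, and the player lists the resulting sets $D_i$ for $e_j<i\le e_{j+1}$. Player $0$ also lists $D_0$. For every leaf $x'$, with bit $\epsilon'$, player $p$ lists the sets $D_i$ of $L(t(x'),\epsilon')$ for $e_p<i\le k$.

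The nodes on the path to $x$ contribute exactly the sets $D_0,\ldots,D_k$ of $L$. Consider a node of depth $j$ off this path. It contributes sets $D_i$ with $e_j+1\le i$. By Lemma 6, one of the first $e_j+1$ thresholds it uses exceeds the true one. By (3), all its stems are late in $L$, and so all its sentences belong to $L$. The lists of players $p,p-1,\ldots,0$, taken in this order, therefore form a round for $L$.

The players run the learner on this round $p$ times, each writing its state on the board for the next. The referee knows $x$. He continues the run on an enumeration of $L(t(x),0)$ in which every sentence recurs infinitely often. If $\epsilon=1$, the one remaining sentence $W_kg_k$ has already appeared in $D_k$. The whole sequence is thus a sample of the kind described in the theorem.

The referee answers $1$ iff the hypotheses converge to a grammar which generates $W_kg_k$. He is right with probability at least $2/3$, and Lemma 5 gives the bound. $\square$

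For $k\le p$ we have $\alpha=0$, and Theorem 1 is optimal in $\mathcal S_k$ up to a constant factor. There are $\Omega(d)$ different languages $L(t,0)$ in $\mathcal L(k,d)$, and each needs a state of its own.

The explicit constant in Theorem 2 also allows $k$ to grow. For $J=\{0\}$, the language $L(t,\epsilon)$ has a left linear grammar with $O(kd)$ productions. Its non-terminals stand for the stems of length at least $1,\ldots,t_k$, the prefixes of $W_k$, the sets $W_ia^*$ and the late stems. With $d=6k^2$, these grammars have size $O(k^3)$, while the memory bound is at least $k^{k/p-1}/(36p^3)$. A learner whose memory is polynomial in the size of these grammars therefore needs $\Omega(k)$ rounds. The languages have at most $3k+2$ levels, so the algorithm of [11] needs at most $3k+2$ rounds. Its use of repetition is optimal here, up to a constant factor.

The rounds used above contain only a few of the short sentences. One might hope that richer rounds would make the task easy. Our last theorem shows that they do not. We encode a pointer as the difference between two nested sets, as Chakrabarti and Wirth [2] did for set cover.

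**Theorem 3.** *Let $2p\le k$ and $12k\le d<d'$. In the setting $\mathcal S_k$, suppose that a learner succeeds as in Theorem 2, but only on those samples in which each of the $p$ rounds contains every sentence of $L$ of depth at most $d'$. Then the number of its bits is at least $\lfloor d/(6k)\rfloor^{\lfloor k/p\rfloor-1}/(36p^3)$.*

*Proof.* Let $N=\lfloor d/(6k)\rfloor$, $m=\lfloor k/p\rfloor$, $n=N^{m-1}$ and $J=\{0,m,\ldots,(p-1)m\}$. Represent $x_j$ by digits $y_1,\ldots,y_{m-1}<N$, and let the $j$'th block of $m$ values be $y_1,\ldots,y_{m-1},\sum_l(N-y_l)$. Set any remaining values to $0$ and define $t(x)$ by (4). As before, the target is $L=L(t(x),\epsilon)$.

A node $\nu$ of depth $j$ determines the first $jm$ thresholds, and hence a word $W_{jm}$, which we denote by $W(\nu)$. If $\nu$ is off the path to $x$, then $W(\nu)$ is late in $L$. Indeed, in the first block where $\nu$ departs from $x$, the values differ from the true ones but have the same sum. So some $b_i$ of that block lies beyond the true threshold, while the word still begins with the true $W_{i^-}$.

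Suppose that an inner node $\nu$ points to $\nu'$. Its player lists the sentences of depth at most $d'$ whose stems begin with $W(\nu)$ but not with $W(\nu')$. He takes them from $L(t(x'),0)$, where $x'$ is any leaf below $\nu'$. By the choice of $J$, the value of $X$ on these stems is the same for all such leaves and for both values of the bit. For a leaf $x'$ with bit $\epsilon'$, player $p$ lists the sentences of $L(t(x'),\epsilon')$ of depth at most $d'$ whose stems begin with $W(x')$.

The nodes on the true path together list all the sentences of $L$ of depth at most $d'$. The other nodes list only sentences whose stems are late in $L$. The sets $D_i$ have depth at most $t_k+3\le d'$, so the lists form a round. The proof now ends as that of Theorem 2. $\square$

## 6 Conclusion

The repetition assumed in [11] cannot be dropped without cost, however the learner is designed. With memory about $d^\alpha$, a round advances the learner by $1+\alpha$ layers of the grammar, provided that $\alpha\in E$, and on the languages of section 4 no learner achieves a smaller exponent. The gaps in $E$ arise because an approximate position for a layer lets the next round pass an additional layer only when the learner can afford to follow all the remaining candidates.

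Three questions remain. For $p<k$, the two bounds differ by a factor of $\log d$. For rounds which contain all the short sentences, Theorem 3 matches Theorem 1 only when $p$ divides $k$. Finally, our lower bounds use an unfavorable order of the examples, and we do not know the corresponding exchange rate when the examples are drawn independently from a distribution.
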